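\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\Gh}{\hat{\Gamma}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\reg}{reg}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Characterizing the Fairness Regularizers That Leave an Elicited Property Unchanged}
\author{Claude}
\date{Autonomous unpublished manuscript}

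\begin{document}
\maketitle

\begin{abstract}
Adding a fairness penalty to a loss may or may not change the optimal decisions.
Finocchiaro (2023) proposed that a nontrivial penalty leaves them unchanged exactly when it elicits the same property as the loss.
We show that this condition is not necessary, and we replace it.
For a finite property and any fixed population, a Lipschitz regularizer preserves the property at some positive weight if and only if it never breaks a tie between optimal treatments.
We give the best possible guarantee on that weight, and it does not depend on the population size.
For continuous group fairness metrics, on arbitrary compact spaces of treatments and outcomes, we characterize the weights at which optimal decisions remain optimal: recalibration must never increase the objective, and among calibrated predictors the objective must be monotone in the groups' risks.
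For finite properties this characterization is stable.
If optimal decisions come within $\eps$ of minimizing a Lipschitz objective, its worst-case distance from a preserving objective has order exactly $\eps$, $\eps\log(1/\eps)$ or $\sqrt{\eps}$, depending on the property.
All three rates occur.
\end{abstract}

\section{Introduction}

A lender or a hospital that trains a predictor chooses a loss function, and with it a rule for acting on each person's outcome distribution.
The 0-1 loss calls for the most likely outcome, and the squared loss for the mean.
This rule is the \emph{property} elicited by the loss.
When decisions affect several demographic groups, the designer often adds a weighted penalty for disparities among them.
Some penalties change the rule that an ideal predictor should follow.
Others leave it alone, and matter only when the model cannot express it.

Finocchiaro~\cite{Fin} introduced regularized property elicitation to tell these two kinds apart.
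The main theorem of that paper concerns finite properties.
It says that a regularizer eliciting the same property as the loss leaves the property unchanged.
It also asserts, under a side condition, that the only other such regularizers are those indifferent among all treatments.

However, the second assertion is false.
Consider two groups of equal size with expected losses $r_a$ and $r_b$, and penalize the gap between them:
\[
(1-\lambda)\,\frac{r_a+r_b}{2}+\lambda\,|r_a-r_b| .
\]
For $\lambda<1/3$ this is strictly increasing in both losses, so no optimal decision changes.
Yet the penalty alone is minimized by serving both groups equally badly (see \S\ref{sec:accuracy}).
The characterization problem therefore needs a different answer, which we give in four theorems.

Theorem~\ref{thm:ties} works in the setting of~\cite{Fin}, with a fixed population and a regularizer of arbitrary form.
A Lipschitz regularizer preserves the property at some positive weight if and only if it is constant on each set of optimal treatments.
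All weights below $1/(1+2hK)$ are then safe, where $K$ is the Lipschitz constant and $h$ depends only on the loss.
This bound is attained for every loss and population.

Theorem~\ref{thm:group} treats every weight, for regularizers that depend on each group's joint law of treatment and outcome.
It requires neither finiteness nor nonredundancy of the property.
For classification it shows that, on calibrated classifiers, such a regularizer can depend on nothing but the groups' base rates and accuracies if it is to preserve the property.
This makes precise the idea of ``accuracy as fairness'' from~\cite{Fin}.

Theorem~\ref{thm:group} concerns exact optimality in populations of all sizes, and Theorem~\ref{thm:stable} relaxes both requirements for finite properties.
If optimal decisions come within $\eps$ of minimizing a Lipschitz objective on a single population of $m$ agents, the objective is within $O(\sqrt{\eps}+1/m)$ of one satisfying the characterization.
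Neither term can be improved in general.
Theorem~\ref{thm:tri} shows that each finite property has one of exactly three rates in $\eps$.

We prove the characterizations in \S\ref{sec:equiv} and the stability results in \S\ref{sec:approx}.
In \S\ref{sec:metrics} we apply them to familiar fairness metrics.

\subsection{Literature review}

The closest work is~\cite{Fin}, whose model and notion of equivalence we use.
Optimal classifiers under particular fairness criteria are well understood~\cite{CD,MW}, and Song et al.~\cite{Song} characterize the surrogates consistent for demographic parity and equal opportunity objectives.
These papers fix a criterion, whereas we ask which criteria leave the optimum in place.
Williamson and Menon~\cite{WM} propose monotone aggregates of group risks as fairness objectives.
Theorem~\ref{thm:group} is a converse to the observation that such aggregates preserve optimal decisions.
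It is similar in spirit to the theorem of Kaplow and Shavell~\cite{KS} that the Pareto principle forces welfarism.

The correspondence between consistent losses and concave functions is classical~\cite{Sav,FK}.
We use calibration for a property as in~\cite{NR}, and a version of forecast dominance~\cite{Ehm,KZ}.
For linear properties, Lu et al.~\cite{Lu} show that a truthful batch calibration measure must, in expectation, reward recalibration and respect the Blackwell order on calibrated predictors.
Our two conditions resemble theirs.
They apply to general properties, they are also sufficient, and our order compares more pairs: for the mode, it compares any two calibrated classifiers with the same base rates.

Exact regularization of a single program was studied in~\cite{MM,FT}.
Theorem~\ref{thm:ties} needs one weight for all distributions, including those arbitrarily near a tie.
Our adjacency arguments follow the theory of Minkowski summands~\cite{She}, and related arguments appear in nondistortionary belief elicitation~\cite{PS}.
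The proof of Theorem~\ref{thm:group} combines the representation theorem of~\cite{DMO} with the device of keeping only the comparisons that survive mixing~\cite{GMM,CV}.
The proof of Theorem~\ref{thm:tri} borrows the forward and backward analysis of reachability in continuous Petri nets~\cite{FH}.

\section{Background}

There are $m$ agents.
Agent $i$ belongs to a group $s_i$ in a finite set $\Sc$, has an outcome in $\Y$ with distribution $p_i\in\Delta_\Y$, and receives a treatment $t_i\in\T$.
Group $g$ has $n_g\ge1$ members and share $\pi_g=n_g/m$.
The memberships are fixed and omitted from the notation.
The spaces $\T$ and $\Y$ are compact metric spaces, and spaces of probability measures carry the weak topology.
The loss $L:\T\times\Y\to\reals$ is continuous, and $L(t;p)$ is its expectation under $p$.

\subsection{Regularization functions}

A \emph{regularizer} is a function $\R:\T^m\times\Delta_\Y^m\to\reals$.
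At weight $\lambda\in[0,1]$ it gives the objective
\[
L^{\R,\lambda}(\bt;\bp)=\frac{1-\lambda}{m}\sum_{i=1}^m L(t_i;p_i)+\lambda\R(\bt;\bp).
\]
We allow negative values, since adding a constant changes no minimizer.

Statistical fairness criteria see only the joint law of treatment and outcome in each group.
We call this data the \emph{table} $C(\bt;\bp)=(C_g)_{g\in\Sc}$, where
\[
C_g=\frac1{n_g}\sum_{i:s_i=g}\delta_{t_i}\otimes p_i .
\]
For finite $\T$ and $\Y$, this is the confusion matrix of group $g$, with rows indexed by treatments.
Write $\langle M,C_g\rangle=\int M\,dC_g$.
The \emph{risk} of group $g$ is $r_g=\langle L,C_g\rangle$, and its \emph{base rate} $b_g$ is the $\Y$-marginal of $C_g$.

Let $\Cc=(\Delta_{\T\times\Y})^\Sc$ be the space of all tables.
A \emph{group regularizer} has the form $\R=\Phi(C(\bt;\bp))$ with $\Phi:\Cc\to\reals$.
Its objective is
\begin{equation}\label{eq:F}
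F(C)=(1-\lambda)\sum_g\pi_g\langle L,C_g\rangle+\lambda\Phi(C).
\end{equation}
The same formula applies to each \emph{replica} of the population, meaning a population with $kn_g$ agents in each group $g$ for some integer $k\ge1$.
The agents of a replica may have arbitrary distributions.
A table is \emph{empirical} if it arises from a replica.
Equivalently, each component is a finite sum
\begin{equation}\label{eq:rows}
C_g=\sum_t w_{g,t}\,\delta_t\otimes c_{g,t}
\end{equation}
over distinct treatments, with positive rational weights $w_{g,t}$ and $c_{g,t}\in\Delta_\Y$.
In a \emph{canonical realization} of this table, a fraction $w_{g,t}$ of group $g$ has distribution $c_{g,t}$ and treatment $t$.

\subsection{Property elicitation}

The loss $L$ \emph{elicits} the property $\Gamma(p)=\arg\min_tL(t;p)$.
Its Bayes risk is $\underline L(p)=\min_tL(t;p)$, and its level sets $\Gamma_t=\{p:t\in\Gamma(p)\}$ are compact and convex.
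We call the elements of $\Gh(\bp)=\prod_i\Gamma(p_i)$ \emph{optimal}.
Let $\Theta^\lambda(\bp)$ and $H(\bp)$ be the sets of minimizers of $L^{\R,\lambda}(\cdot\,;\bp)$ and $\R(\cdot\,;\bp)$.

\begin{definition}[Equivalence]
A regularizer is \emph{equivalent at $\lambda$} if $\Theta^\lambda(\bp)=\Gh(\bp)$ for all $\bp$.
It is \emph{weakly equivalent at $\lambda$} if $\Theta^\lambda(\bp)\supseteq\Gh(\bp)$ for all $\bp$.
\end{definition}

The two notions differ at no more than one weight.

\begin{lemma}\label{lem:critical}
There is a \emph{critical weight} $\lambda^*\in[0,1]$ such that $\R$ is weakly equivalent exactly for $\lambda\le\lambda^*$, and equivalent for every $\lambda<\lambda^*$.
Moreover, $\lambda^*=1$ if and only if $\Gh(\bp)\subseteq H(\bp)$ for all $\bp$.
The same holds for a group regularizer on all replicas simultaneously.
\end{lemma}
\begin{proof}
Weak equivalence is a family of nonstrict inequalities, each affine in $\lambda$ and valid at $0$.
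It therefore holds on an interval $[0,\lambda^*]$.
For $\lambda<\lambda^*$, the objective is a convex combination of $L^{\R,0}$ and $L^{\R,\lambda^*}$ with positive weight on the first, so its minimizers are exactly the optimal treatments.
Finally, $\Theta^1=H$.
\end{proof}

\begin{definition}[Calibration, entropy, dominance]
A table of the form~\eqref{eq:rows} is \emph{calibrated} if $t\in\Gamma(c_{g,t})$ in every term.
A \emph{recalibration} $C^*$ of $C$ replaces each $\delta_t$ in~\eqref{eq:rows} by $\delta_{\sigma(g,t)}$, for some $\sigma(g,t)\in\Gamma(c_{g,t})$.
An \emph{entropy} is a continuous concave function $G:\Delta_\Y\to\reals$ that is affine on every level set of $\Gamma$.
Put $G[C_g]=\sum_tw_{g,t}G(c_{g,t})$.
For calibrated tables, write $C\preceq C'$ if $G[C_g]\le G[C'_g]$ for every group $g$ and entropy $G$.
\end{definition}

For $C=C(\bt;\bp)$, Jensen's inequality gives
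\begin{equation}\label{eq:jensen}
G[C_g]\ \ge\ \frac1{n_g}\sum_{i:s_i=g}G(p_i),\qquad\text{with equality if $\bt$ is optimal.}
\end{equation}
Optimal treatments give a calibrated table, because level sets are convex.
Applying these facts to a canonical realization shows that $C^*$ is calibrated and that $G[C^*_g]=G[C_g]$.

By the \emph{finite case} we mean the setting of~\cite{Fin}: $\T$ and $\Y$ are finite, $|\T|\ge2$, and $\Gamma$ is nonredundant.
That is, each $t$ has a distribution $q_t$ with $\Gamma(q_t)=\{t\}$, which we may take to have full support.
Here the preceding definition applies to every table, with real weights.
The calibrated tables form a polytope $B$ of full dimension in $\Cc$.

In the finite case, call a loss $M$ \emph{consistent} if every $t\in\Gamma(p)$ minimizes $M(\cdot\,;p)$, for all $p$.
Call $\Gamma$ \emph{rigid} if every consistent loss equals $\alpha L(t,y)+c(y)$ for some $\alpha\ge0$ and some function $c$.
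Two treatments are \emph{adjacent} if their level sets meet in dimension $|\Y|-2$.
Let $D$ be the cone generated by the finitely many \emph{moves}
\[
(\delta_{t'}-\delta_t)\otimes v,\qquad t\ne t',\quad v\text{ a vertex of }\Gamma_t .
\]

\begin{lemma}\label{lem:finite}
In the finite case, the following are equivalent for $C,C'\in B$:
(a) $C\preceq C'$;
(b) $\langle M,C_g\rangle\le\langle M,C'_g\rangle$ for all $g$ and all consistent $M$;
(c) $C'_g-C_g\in D$ for all $g$.
If every two treatments are adjacent, then $\Gamma$ is rigid.
\end{lemma}
\begin{proof}
Given an entropy $G$, let $M(t;\cdot)$ be the affine extension of $G|_{\Gamma_t}$.
It agrees with the concave function $G$ near $q_t$, so it lies above $G$ everywhere.
Thus $M$ is consistent with Bayes risk $G$.
Conversely, the Bayes risk $G$ of a consistent loss $M$ is an entropy, and $G[C_g]=\langle M,C_g\rangle$ on $B$.
Hence (a) and (b) are equivalent.
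The consistent losses form the dual cone of $D$, so (b) and (c) are equivalent by Farkas' lemma.

Let $M$ be consistent, and write $M_t=M(t,\cdot)$.
If $t,t'$ are adjacent, $M_t-M_{t'}$ annihilates the hyperplane spanned by $\Gamma_t\cap\Gamma_{t'}$.
It therefore equals $\alpha_{tt'}(L_t-L_{t'})$, and evaluating at $q_t$ gives $\alpha_{tt'}\ge0$.
No three vectors $L_t$ are collinear, since the middle one would never be uniquely optimal.
Summing around a triangle of adjacent treatments thus shows that its three coefficients agree.
If all pairs are adjacent, all coefficients agree.
\end{proof}

In particular, the mode on any number of classes is rigid, as is every property with two treatments.
For a rigid property, $C\preceq C'$ says that $b_g=b'_g$ and $r_g\le r'_g$ for all $g$.

We also use Hoffman's bound~\cite{Hof}: for each matrix $A$ there is a constant $c$ such that, whenever $\{x:Ax\le b\}$ is nonempty, every point $x$ is within $c\,\|(Ax-b)^+\|$ of this set.

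\section{Equivalence of regularized and unregularized properties}\label{sec:equiv}

\subsection{Arbitrary regularizers}

We begin with the finite case and one fixed population.

\begin{definition}[Neutrality]
A regularizer is \emph{neutral} if $\R(\cdot\,;\bp)$ is constant on $\Gh(\bp)$ for every $\bp$.
\end{definition}

Since $\Gh(\bp)$ is a product, neutrality can be checked by changing one agent's treatment at a time.
Say that $\R$ is \emph{$K$-Lipschitz} if each $\R(\bt;\cdot)$ is $K$-Lipschitz for the metric $d(\bp,\bp')=\frac1m\sum_i\|p_i-p'_i\|_1$.
Put $\reg(t;p)=L(t;p)-\underline L(p)$ and
\[
h=\max_{t\in\T}\ \sup_{p\notin\Gamma_t}\frac{\dist_1(p,\Gamma_t)}{\reg(t;p)} .
\]
This is finite by Hoffman's bound.
For the binary 0-1 loss, $h=1$.

\begin{theorem}\label{thm:ties}
In the finite case, fix any population.
\begin{enumerate}
\item[(1)] If $\R$ is weakly equivalent at some $\lambda>0$, then it is neutral.
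\item[(2)] If $\R$ is neutral and $K$-Lipschitz, then $\lambda^*\ge1/(1+2hK)$.
\item[(3)] For every $K>0$, some neutral $K$-Lipschitz regularizer has $\lambda^*=1/(1+2hK)$.
\end{enumerate}
In particular, a Lipschitz regularizer is equivalent at some positive weight if and only if it is neutral.
\end{theorem}
\begin{proof}
(1) Two optimal treatments have the same loss and the same regularized loss, hence the same value of $\R$.

(2) Let $\rho(\bp)$ be the common value of $\R(\cdot\,;\bp)$ on $\Gh(\bp)$.
Any segment in $\Delta_\Y^m$ is covered by finitely many closed subsegments, on each of which $\rho$ agrees with one function $\R(\bt;\cdot)$.
Hence $\rho$ is $K$-Lipschitz.

Fix $\bt$ and $\bp$, and put $\bar r=\frac1m\sum_i\reg(t_i;p_i)$.
Let $p'_i$ be a point of $\Gamma_{t_i}$ nearest to $p_i$.
Then $d(\bp,\bp')\le h\bar r$ and $\bt$ is optimal at $\bp'$, so
\[
\R(\bt;\bp)\ \ge\ \rho(\bp')-Kh\bar r\ \ge\ \rho(\bp)-2Kh\bar r .
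\]
For every $\bt^*\in\Gh(\bp)$ it follows that
\[
L^{\R,\lambda}(\bt;\bp)-L^{\R,\lambda}(\bt^*;\bp)\ \ge\ (1-\lambda-2\lambda hK)\,\bar r .
\]
The right side is nonnegative when $\lambda\le1/(1+2hK)$.

(3) Let $\tau$ attain the maximum defining $h$.
Put $\sigma(\tau)=-1$ and $\sigma(t)=1$ for $t\ne\tau$, and define
\[
\R(\bt;\bp)=\frac Km\sum_i\sigma(t_i)\dist_1(p_i,\Gamma_\tau).
\]
This is $K$-Lipschitz.
It is neutral because the $i$th term vanishes whenever $\tau\in\Gamma(p_i)$.
If $\lambda>1/(1+2hK)$, some $p\notin\Gamma_\tau$ satisfies $2\lambda K\dist_1(p,\Gamma_\tau)>(1-\lambda)\reg(\tau;p)$.
Moving an agent with distribution $p$ from an optimal treatment to $\tau$ then lowers the objective.
\end{proof}

Intuitively, a small weight can overturn only decisions that are close to a tie, and a neutral Lipschitz regularizer has little to gain from overturning those.
H\"older continuity would not suffice: for $0<\beta<1$, the regularizer $-\bar r^{\,\beta}$ is neutral and has $\lambda^*=0$.

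For regularizers affine in the distributions, we can list the equivalent ones at every weight.

\begin{proposition}\label{prop:affine}
In the finite case, suppose each $\R(\bt;\cdot)$ is affine, and fix $\lambda\in(0,1)$.
Then $\R$ is equivalent at $\lambda$ if and only if
\[
L^{\R,\lambda}(\bt;\bp)=c(\bp)+\sum_iM_i(t_i;p_i)
\]
for some function $c$ and losses $M_i$ that each elicit $\Gamma$.
For rigid $\Gamma$, this means that $\R(\bt;\bp)=c'(\bp)+\sum_ia_iL(t_i;p_i)$ with every $a_i>-(1-\lambda)/(\lambda m)$.
\end{proposition}
\begin{proof}
Sufficiency is clear.
For necessity, change agent $i$'s treatment from $t$ to an adjacent $t'$, holding the others fixed.
The change in the objective is affine in $\bp$, and it vanishes when $p_i\in\Gamma_t\cap\Gamma_{t'}$ and $p_j\in\Gamma_{t_j}$ for $j\ne i$.
This set has codimension one.
So the change is a multiple of $L(t';p_i)-L(t;p_i)$, and depends on $\bp$ only through $p_i$.

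Now take the mixed second difference for adjacent changes of two agents $i\ne j$.
It is a function of $p_i$ alone and also of $p_j$ alone, so it is constant.
It vanishes where all four treatment vectors are optimal, so it is zero.
The adjacency graph is connected, since a generic segment between two level sets avoids all intersections of lower dimension.
By telescoping, all mixed differences vanish, and the objective has the stated additive form.
Its set of minimizers is the product of those of the $M_i$, so each $M_i$ elicits $\Gamma$.
For rigid $\Gamma$, each $M_i$ is then a positive multiple of $L$ plus a function of $y$.
\end{proof}

The two alternatives in~\cite[Theorem 1(2)]{Fin} correspond to all $a_i>0$ and all $a_i=0$.
They omit mixed signs and negative coefficients.
For example, with the binary 0-1 loss, $\R=1-\frac1m\sum_iL(t_i;p_i)$ elicits the least likely outcome, a nonredundant property, and is equivalent for $\lambda<1/2$.
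The proof in~\cite{Fin} treats the Bayes risk of a sum as though it were the sum of the Bayes risks.

At a prescribed weight, deciding equivalence is coNP-hard even for neutral cubic regularizers (Appendix~\ref{app:hard}).
For group regularizers, we can nevertheless describe the structure completely.

\subsection{Group regularizers}

We now allow arbitrary compact metric spaces $\T$ and $\Y$.
We use the expected multi-utility theorem of Dubra, Maccheroni and Ok~\cite{DMO}, which reads as follows.
Let $X$ be a compact metric space, and let $\trianglelefteq$ be a reflexive, transitive relation on $\Delta_X$ with closed graph.
Suppose that $\nu\trianglelefteq\nu'$ implies $\alpha\nu+(1-\alpha)\xi\trianglelefteq\alpha\nu'+(1-\alpha)\xi$ for all $\xi\in\Delta_X$ and $\alpha\in(0,1)$.
Then there is a set $\mathcal U$ of continuous functions on $X$ such that $\nu\trianglelefteq\nu'$ if and only if $\int u\,d\nu\le\int u\,d\nu'$ for all $u\in\mathcal U$.

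\begin{theorem}\label{thm:group}
Fix $\lambda\in(0,1)$, and suppose the restriction of $\Phi$ to the closure of the calibrated empirical tables is continuous.
The following are equivalent.
\begin{enumerate}
\item[(a)] $\Phi$ is equivalent on every replica at every weight below $\lambda$.
\item[(b)] $\Phi$ is weakly equivalent on every replica at $\lambda$.
\item[(c)] The objective~\eqref{eq:F} satisfies both of the following.
\begin{enumerate}
\item[\textup{(R)}] $F(C^*)\le F(C)$ for every empirical table $C$ and every recalibration $C^*$.
\item[\textup{(P)}] $F(C)\le F(C')$ for all calibrated empirical tables with $C\preceq C'$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:critical} shows that (a) and (b) are equivalent.

Assume (c).
Let $C$ come from optimal treatments, and $C'$ from any treatments of the same agents.
By~\eqref{eq:jensen}, $C\preceq(C')^*$.
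Thus $F(C)\le F((C')^*)\le F(C')$, which is (b).

Assume (b).
Applying it to a canonical realization of $C$ gives (R).
To prove (P), we may change one component at a time, so suppose $C$ and $C'$ differ only in group $g$.

The set $X=\{(t,p):t\in\Gamma(p)\}$ is compact and metrizable.
For $\nu\in\Delta_X$, let $f(\nu)$ be the value of $F$ at the table obtained from $C$ by replacing $C_g$ with $\int\delta_t\otimes p\,d\nu(t,p)$.
This table depends continuously on $\nu$.
It is calibrated and empirical when $\nu$ has finite support and rational weights, and such measures are dense.
Hence $f$ is continuous.
Define $\nu\trianglelefteq\nu'$ to mean that
\begin{equation}\label{eq:core}
f(\alpha\nu+(1-\alpha)\xi)\le f(\alpha\nu'+(1-\alpha)\xi)\qquad\text{for all }\alpha\in[0,1],\ \xi\in\Delta_X .
\end{equation}
This relation is reflexive, transitive, closed and preserved by mixing.
Let $\mathcal U$ represent it.
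We show that every $u\in\mathcal U$ comes from an entropy.

Take $(t_1,p_1),(t_2,p_2),(t,p)\in X$ with $p=(p_1+p_2)/2$, and put
\[
\nu=\tfrac12\delta_{(t_1,p_1)}+\tfrac12\delta_{(t_2,p_2)},\qquad\nu'=\delta_{(t,p)} .
\]
Let $\alpha$ be rational, and let $\xi$ have finite support and rational weights.
In a suitable replica, $\alpha\nu+(1-\alpha)\xi$ describes the optimally treated agents of group $g$, while the other groups realize their components of $C$ canonically.
Giving treatment $t$ to the agents in the $\nu$ part produces the table of $\alpha\nu'+(1-\alpha)\xi$.
So (b) gives~\eqref{eq:core} for these $\alpha$ and $\xi$, and continuity gives it for all.
Therefore
\begin{equation}\label{eq:mid}
\tfrac12u(t_1,p_1)+\tfrac12u(t_2,p_2)\le u(t,p).
\end{equation}
If $t_1=t_2=t$, the two tables in~\eqref{eq:core} coincide, so also $\nu'\trianglelefteq\nu$ and~\eqref{eq:mid} is an equality.

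Taking $p_1=p_2$ and $t_1=t_2$ in~\eqref{eq:mid} shows that $u(t,p)$ has one value $G(p)$ for all $t\in\Gamma(p)$.
The graph of $G$ is a continuous image of $X$, hence compact, so $G$ is continuous.
By~\eqref{eq:mid} and its equality case, $G$ is concave and is affine on each level set.
Thus $G$ is an entropy.

Finally, let $\nu_C=\sum_tw_{g,t}\delta_{(t,c_{g,t})}$, and define $\nu_{C'}$ likewise.
For each $u\in\mathcal U$,
\[
\int u\,d\nu_C=G[C_g]\le G[C'_g]=\int u\,d\nu_{C'} .
\]
Hence $\nu_C\trianglelefteq\nu_{C'}$, and~\eqref{eq:core} with $\alpha=1$ gives $F(C)\le F(C')$.
\end{proof}

Condition (P) is a Pareto principle for the groups' risks.
It constrains $F$ even on pairs of tables that never compete in the same optimization problem.
For rigid properties it takes a simple form, and we can also settle equivalence at the weight $\lambda$ itself.

\begin{corollary}\label{cor:rigid}
Let $\Gamma$ be rigid, with $\Phi$ and $\lambda$ as in Theorem~\ref{thm:group}.
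Then $\Phi$ is equivalent at $\lambda$ on every replica if and only if both of the following hold.
\begin{enumerate}
\item[(i)] Every recalibration of an uncalibrated empirical table strictly lowers $F$.
\item[(ii)] On calibrated empirical tables, $F$ is a function of the base rates and risks alone, and is strictly increasing in each risk.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (i) and (ii).
All optimal treatments give the same value $F(C)$.
Let $C'$ come from nonoptimal treatments of the same agents.
If $C'$ is calibrated, it has no smaller risk and some larger risk, so $F(C')>F(C)$.
Otherwise $F(C')>F((C')^*)\ge F(C)$.

Conversely, equivalence gives (i) through a canonical realization, and (P) gives all of (ii) except strictness.
Suppose the calibrated empirical tables $C,C'$ differ only in group $g$, with $b_g=b'_g$ and $r_g<r'_g$.
In a large canonical realization of $C$, give one treatment from $\Gamma(b_g)$ to a rational fraction $\theta$ of each type in group $g$.
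The new table $C''$ is calibrated, and its risk in group $g$ is $(1-\theta)r_g+\theta\underline L(b_g)$.
Concavity gives $\underline L(b_g)\ge r'_g$, so this risk lies in $(r_g,r'_g]$ for small $\theta>0$.
Equivalence and (P) now give $F(C)<F(C'')\le F(C')$.
\end{proof}

For convex metrics, the critical weight can be read from gradients, in the manner of Machina's local utilities~\cite{Mac}.
Gradients are taken within the affine hull of $\Cc$.
Each block $\nabla_g\Phi(C)$ is then a loss on $\T\times\Y$, defined up to a constant.

\begin{corollary}\label{cor:convex}
In the finite case, let $\Phi$ be convex and Lipschitz, and fix $\lambda\in(0,1)$.
Then $\Phi$ is weakly equivalent at $\lambda$ on every replica if and only if
$(1-\lambda)\pi_gL+\lambda\nabla_g\Phi(C)$
is consistent for every $g$ and every $C\in\relint B$ at which $\Phi$ is differentiable.
\end{corollary}
\begin{proof}
Assume weak equivalence, and let $d$ be a move in group $g$.
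By (P), $F(C+\theta d)\ge F(C)$ whenever $C$ is empirical, $\theta>0$ is rational and both tables lie in $\relint B$.
Continuity removes the rationality requirements.
Differentiating shows that $\nabla_gF(C)$ lies in the dual cone of $D$, which is the condition.

Conversely, let $C$ come from optimal treatments and $C'$ from any treatments of the same agents.
Choose points of differentiability $C^k\to C$ in $\relint B$.
By convexity,
\[
F(C')\ge F(C^k)+\langle\nabla F(C^k),C'-C\rangle+\langle\nabla F(C^k),C-C^k\rangle .
\]
The middle term is nonnegative by consistency, and the last tends to zero.
\end{proof}

\section{Approximate equivalence}\label{sec:approx}

We now ask what survives of Theorem~\ref{thm:group} when there is only one population, and optimal treatments only nearly minimize the objective.
Throughout this section we are in the finite case, with the norm $\|C\|=\sum_g\pi_g\|C_g\|_1$.
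Implied constants depend only on $\Gamma$.

\begin{definition}[Defect]
The \emph{defect} of $F:\Cc\to\reals$ on a population is the supremum of $F(C(\bt;\bp))-F(C(\bt';\bp))$ over all $\bp$, all $\bt\in\Gh(\bp)$ and all $\bt'$.
Let $\Ec$ be the set of continuous functions with defect zero on every replica, and let $\dist(F,\Ec)$ be the distance in the supremum norm.
\end{definition}

Every continuous $F$ has the form~\eqref{eq:F} for some continuous $\Phi$.
So by Theorem~\ref{thm:group}, $\Ec$ consists of the continuous functions satisfying (R) and (P).

\begin{lemma}\label{lem:repair}
Let $F$ be continuous.
Suppose $F(C^*)\le F(C)+\gamma$ for all tables and recalibrations, and $F(C)\le F(C')+\gamma$ for all $C\preceq C'$ in $B$.
Then $\dist(F,\Ec)\le\gamma$.
\end{lemma}
\begin{proof}
Put $\Psi(C)=\min\{F(X):X\in B,\ C^*\preceq X\}$.
The cone of consistent losses has finitely many generators $M$, and $C^*\preceq X$ is the system
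\[
\langle M,X_g\rangle\ \ge\ \sum_t\min_{t'}\sum_yM(t',y)\,C_g(t,y)\qquad\text{for all $g$ and all generators $M$.}
\]
The right sides are continuous in $C$ and independent of the choice of $C^*$.
The feasible set contains $C^*$, so by Hoffman's bound it varies continuously in the Hausdorff metric.
Hence $\Psi$ is continuous.

By construction, $\Psi(C)=\Psi(C^*)$ and $\Psi$ is monotone for $\preceq$.
By hypothesis, $\Psi\le F+\gamma$ everywhere and $\Psi\ge F-\gamma$ on $B$.
The function $\max(\Psi,F-\gamma)$ is therefore within $\gamma$ of $F$.
It equals $\Psi$ on $B$ and is at least $\Psi$ elsewhere, so it satisfies (R) and (P).
\end{proof}

\subsection{A fixed population}

\begin{theorem}\label{thm:stable}
Let $F$ be $K$-Lipschitz, with defect $\eps$ on a population of $m$ agents.
Then
\[
\frac\eps2\ \le\ \dist(F,\Ec)\ \le\ O\!\left(\sqrt{K\eps}+\frac{K|\Sc|}{m}\right).
\]
There is a property with three treatments and three outcomes for which neither term of the upper bound can be improved.
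\end{theorem}
\begin{proof}
The lower bound holds because members of $\Ec$ have defect zero.
For the upper bound we verify the hypotheses of Lemma~\ref{lem:repair}.

\emph{Recalibration.}
To \emph{round} $C_g$, move each row sum up or down to a multiple of $1/n_g$, keeping the total equal to one and keeping the conditional distributions.
This changes $C_g$ by at most $|\T|/n_g$, and the result has a canonical realization with $n_g$ agents.
If $X$ is the rounding of $C$ and $X^*$ uses the same relabeling as $C^*$, then $F(X^*)\le F(X)+\eps$.
Hence $F(C^*)\le F(C)+\eps+2K|\T||\Sc|/m$.

\emph{Dominance.}
Let $C\preceq C'$, and fix an integer $N\ge1$.
Consider one group, of size $n$, and drop its index.
We construct matrices $X_0,\dots,X_N$ with
\begin{equation}\label{eq:ends}
\|X_0-C\|_1+\|X_N-C'\|_1=O(1/N+1/n),
\end{equation}
such that, for each $k<N$, some $n$ optimally treated agents give $X_k$ and other treatments of the same agents give $X_{k+1}$.

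List the moves as $d_j=(\delta_{t'_j}-\delta_{t_j})\otimes v_j$ for $j=1,\dots,J$.
By Lemma~\ref{lem:finite}, $C'-C=\sum_jx_jd_j$ with $x_j\ge0$.
By Carath\'eodory's theorem we may use linearly independent moves, so $\sum_jx_j\le a$ for a constant $a$.
Let $\mathcal K$ be the cone of matrices whose row $t$ is a nonnegative multiple of a point of $\Gamma_t$, for every $t$.
It contains a closed $\ell_1$ ball of some radius $\varrho>0$ about $C^\circ=|\T|^{-1}\sum_t\delta_t\otimes q_t$.
Set
\[
\theta=\frac1\varrho\left(\frac aN+\frac{|\T|+3J}{n}\right).
\]
If $\theta>1$, let every $X_k$ be the rounding of $C$; then~\eqref{eq:ends} holds because its left side is at most $4<4\theta$.
Otherwise put
\[
Z_k=(1-\theta)\Big(C+\frac kN(C'-C)\Big)+\theta C^\circ .
\]
Every matrix within $\theta\varrho$ of $Z_k$ lies in $\mathcal K$.
Let $X_0$ be the rounding of $Z_0$, and let
\[
X_k=X_0+\frac1n\sum_j\Big\lfloor\frac{kn(1-\theta)x_j}{N}\Big\rfloor d_j .
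\]
Then $\|X_k-Z_k\|_1\le(|\T|+2J)/n$, which gives~\eqref{eq:ends}.

For fixed $k$, we have $X_{k+1}-X_k=\frac1n\sum_jz_jd_j$ with integers $z_j\ge0$ and $\frac1n\sum_jz_j\le a/N+J/n$.
The matrix $W=X_k-\frac1n\sum_jz_j\,\delta_{t_j}\otimes v_j$ is therefore within $\theta\varrho$ of $Z_k$, so it lies in $\mathcal K$.
Its row sums are multiples of $1/n$, so it is realized by $n-\sum_jz_j$ optimally treated agents of weight $1/n$.
Add $z_j$ agents with distribution $v_j$ for each $j$.
Treating them with $t_j$ is optimal and gives $X_k$, while treating them with $t'_j$ gives $X_{k+1}$.

Running this construction in all groups simultaneously, and using $\sum_g\pi_g/n_g=|\Sc|/m$, we obtain
\[
F(C)-F(C')\le N\eps+O\big(K/N+K|\Sc|/m\big).
\]
If $\eps=0$, let $N\to\infty$.
Otherwise take $N=\lceil\sqrt{K/\eps}\,\rceil$ and note that $\eps\le2K$.

\emph{Sharpness.}
Consider classification with abstention, with a third outcome for which either decision is right.
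Let $\Y=\{0,1,2\}$, $\T=\{0,1,\bot\}$ and
\begin{equation}\label{eq:abstain}
L(0;p)=3p(1),\qquad L(1;p)=3p(0),\qquad L(\bot;p)=1 .
\end{equation}
Let $M(0;p)=3p(1)-1$ and $M(1;p)=M(\bot;p)=0$.
If $0$ or $\bot$ is optimal at $p$, it minimizes $M(\cdot\,;p)$.
If $1$ is optimal, then $p(0)\le\min(p(1),1/3)$.
Its excess $M$-loss $(1-3p(1))^+$ is then at most $p(2)$, and is zero when $p(2)\le1/3$.
For $0<\eta\le1$, define the $7$-Lipschitz function
\[
F_\eta(C)=\sum_g\pi_g\Big(\langle L,C_g\rangle+(\eta-b_g(2))^+\langle M,C_g\rangle\Big).
\]
Base rates do not depend on treatments, so its defect on every replica is at most $\max_{b\ge0}b(\eta-b)^+=\eta^2/4$.
If all groups have size $n$ and $\eta=1/(3n)$, the defect on that population is zero, because $b_g(2)<\eta$ forces $p_i(2)<1/3$ throughout group $g$.

On the other hand, the matrices
\[
\tfrac34\,\delta_\bot\otimes(\tfrac23,\tfrac13,0)+\tfrac14\,\delta_1\otimes(0,1,0),
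\qquad
\tfrac34\,\delta_\bot\otimes(\tfrac13,\tfrac23,0)+\tfrac14\,\delta_0\otimes(1,0,0)
\]
are calibrated, with equal base rates and equal risks.
Form two tables by giving every group the first matrix, or every group the second.
The three treatments are pairwise adjacent, so $\Gamma$ is rigid, and every member of $\Ec$ takes equal values on these tables.
The values of $F_\eta$ differ by $\eta/4$.
Thus $\dist(F_\eta,\Ec)\ge\eta/8$.
This equals $\sqrt\eps/4$ for $\eps=\eta^2/4$, and $|\Sc|/(24m)$ for $\eta=1/(3n)$.
\end{proof}

\subsection{The rate for each property}

For some properties the square root is pessimistic.
Let $\omega(\eps)$ be the supremum of $\dist(F,\Ec)$ over the $1$-Lipschitz functions $F$ with defect at most $\eps$ on every replica.

\begin{theorem}\label{thm:tri}
For every property in the finite case, exactly one of the following holds as $\eps\to0$:
\[
\omega(\eps)\asymp\eps,\qquad\omega(\eps)\asymp\eps\log(1/\eps),\qquad\omega(\eps)\asymp\sqrt\eps .
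\]
The first holds whenever $|\Y|=2$, the second for the mode on three or more classes, and the third for the loss~\eqref{eq:abstain}.
\end{theorem}
\begin{proof}
We work with one group.
This suffices, because the walks below can be run in all groups simultaneously, and a one-group example $F$ gives the example $\sum_g\pi_gF(C_g)$.

\emph{Walks.}
Let $\Pc$ be the convex hull of the pairs $(\delta_t\otimes v,\delta_{t'}\otimes v)$, where $t,t'\in\T$ and $v$ is a vertex of $\Gamma_t$.
The pairs of tables compared in the definition of defect, over all replicas, form a dense subset of $\Pc$.
So a continuous $F$ has defect at most $\eps$ on every replica if and only if $F(X)\le F(X')+\eps$ for all $(X,X')\in\Pc$.
Since $(C^*,C)\in\Pc$, the first hypothesis of Lemma~\ref{lem:repair} then holds with $\gamma=\eps$.

A \emph{step} is a pair in the polytope $\Pc\cap B^2$, and a \emph{walk} is a finite sequence of consecutive steps.
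Every pair $(X,X)$ with $X\in B$ is a step, so walks can be padded to a common length.
Convex combinations of walks of the same length are walks.
For a face $Q$ of $B$, let $D_Q$ be the polyhedral cone generated by the differences $X'-X$ of steps with both ends in $Q$.
We have $D_B=D$, since a small multiple of any move can be made from $C^\circ$.
We claim:
\begin{equation}\label{eq:walk}
\text{if $X,X'\in\relint Q$ and $X'-X\in D_Q$, there is a walk from $X$ to $X'$.}
\end{equation}
Indeed, $X'-X=s(U'-U)$ for some $s\ge0$ and some step $(U,U')$ in $Q$.
For large $N$, each point $Z$ of the segment $[X,X']$ equals $\frac sNU+(1-\frac sN)W$ with $W\in Q$.
Hence $(Z,Z+(X'-X)/N)$ is a step, which proves the claim.

By~\eqref{eq:walk} with $Q=B$ and continuity, members of $\Ec$ are monotone for $\preceq$ on all of $B$.
Thus $\dist(F,\Ec)\ge\frac12(F(C)-F(C'))$ whenever $C\preceq C'$.

For lower bounds, it is enough to define an $O(1)$-Lipschitz function $F$ on $B$ and bound its decrease along steps.
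To see this, extend $F$ to $\Cc$ with the same Lipschitz constant.
For $(X,X')\in\Pc$, Hoffman's bound gives a step $(X,X'')$ with $\|X''-X'\|=O(\dist(X',B))$; the relevant system is feasible because $(X,X)$ is a step.
Adding a large constant multiple of $\dist(\cdot,B)$ to $F$ therefore extends the bound from steps to all of $\Pc$.
A final rescaling makes the function $1$-Lipschitz.

For $C\preceq C'$, let $I=\{X\in B:C\preceq X\preceq C'\}$, and let $Q$ be the smallest face of $B$ containing $I$.
Call the pair \emph{blocked} if $U'-U\notin D_Q$ for some $U\preceq U'$ in $I$.

\emph{Case 1: every pair $C\preceq C'$ is joined by a walk.}
These pairs form a polytope.
Taking convex combinations of walks for its vertices joins every pair in $O(1)$ steps, so $\omega(\eps)=O(\eps)$ by Lemma~\ref{lem:repair}.
Small negative multiples of the risk give the matching lower bound.

\emph{Case 2: some pair is blocked.}
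Separating $U'-U$ from $D_Q$ gives an affine function $\mu:B\to[0,1]$ with $\mu(U)>\mu(U')$ that does not decrease along steps in $Q$.
Let $f\ge0$ be affine on $B$ with zero set $Q$.
Checking the vertices of the polytope of steps gives a constant $c$ such that every step satisfies
\[
\mu(X)-\mu(X')\le c\,(f(X)+f(X')).
\]
Put $u(X)=\dist(X-C,D)$ and $v(X)=\dist(C'-X,D)$.
Along a step, $u$ does not increase and $v$ does not decrease.
Since $f$ vanishes on $I$, Hoffman's bound gives $f=O(u+v)$ on $B$.
For $0<\eta\le1$, define
\[
\alpha=(1-u/\eta)^+,\qquad\beta=\min(1,v/\eta),\qquad F=\eta\big(\beta+(1-\beta)\alpha\mu\big).
\]
The function $F$ is $O(1)$-Lipschitz, and its formula is nondecreasing in each of $\alpha,\beta,\mu\in[0,1]$.

Consider a step $(X,X')$.
Neither $\alpha$ nor $\beta$ decreases along it.
If $\alpha(X)=0$ or $\beta(X')=1$, then $F(X)\le F(X')$.
Otherwise $u,v<\eta$ at both ends, and
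\[
F(X)-F(X')\le\eta\,(\mu(X)-\mu(X'))^+=O(\eta^2).
\]
But $F(U)-F(U')=\eta(\mu(U)-\mu(U'))$.
Hence $\omega(\eps)=\Omega(\sqrt\eps)$, and Theorem~\ref{thm:stable} with $m\to\infty$ gives the matching upper bound.

\emph{Case 3: no pair is blocked, but some pair is not joined by a walk.}
For the upper bound, take any $C\preceq C'$ and a point $Z\in\relint I\subseteq\relint Q$.
By~\eqref{eq:walk}, there are walks of some length $k$ from $(C+Z)/2$ to $Z$ and from $Z$ to $(Z+C')/2$.
For $\theta\le1/2$, mixing the first with the constant walk at $C$ leads from $(1-\theta)C+\theta Z$ to $(1-2\theta)C+2\theta Z$.
The second can be mixed with $C'$ in the same way.
Iterating gives a walk of length $2kN$ from
\[
(1-2^{-N})C+2^{-N}Z\qquad\text{to}\qquad(1-2^{-N})C'+2^{-N}Z .
\]
Do this for the vertices of the polytope of pairs $C\preceq C'$, and take convex combinations.
For every $F$ in the definition of $\omega(\eps)$ and every such pair, we get $F(C)-F(C')\le O(N\eps+2^{-N})$.
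Taking $N=\lceil\log_2(1/\eps)\rceil$ gives $\omega(\eps)=O(\eps\log(1/\eps))$.

For the lower bound, fix $C\preceq C'$ not joined by a walk.
Suppose there were walks from $C$ to $U$ and from $V$ to $C'$, with $U,V\in I\cap\relint Q$.
Then $(C+U)/2\preceq(V+C')/2$, and~\eqref{eq:walk} would complete a walk from $C$ to $C'$ through these two points.
So one of the two walks does not exist.
We may assume it is the first; otherwise, reverse all steps, replace $D$ by $-D$, and negate the function constructed below.

Let $A$ be the convex set of points of $I$ reachable from $C$, and let $Q_1$ be the smallest face of $B$ containing $A$.
Since $A$ misses $\relint Q$, we have $Q_1\subsetneq Q$, and there is a point $Z\in I\setminus Q_1$.
Let $D_1$ be the smallest face of $D$ containing $C'-C$.
It contains $X-C$ and $C'-X$ for every $X\in I$.
Let $U$ be the midpoint of $C$ and a point of $\relint A$.
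Then $U\in A\cap\relint Q_1$ and $C'-U\in\relint D_1$.

If a step has $X\in Q_1$ and $X'-X\in D_1$, then $X'\in Q_1$.
Indeed, for small $\theta>0$ we can write $U=\theta X+(1-\theta)W$ with $W\in Q_1$.
The point $\theta X'+(1-\theta)W$ is one step from $U$, and it lies in $I$ because $C'-U-\theta(X'-X)\in D_1$.
So it lies in $A\subseteq Q_1$, which forces $X'\in Q_1$.

Let $f\ge0$ be affine on $B$ with zero set $Q_1$.
Let $\ell$ be a linear function that is nonnegative on $D$ and vanishes there exactly on $D_1$.
Applying the last paragraph to the vertices of the polytope of steps gives $c>1$ such that every step satisfies
\[
f(X')\le c\,\big(f(X)+\ell(X'-X)\big).
\]
Define the $O(1)$-Lipschitz function $F=\ell-\eta\log(\eta+f)$.
For a step with $z=\ell(X'-X)$,
\[
F(X)-F(X')\le-z+\eta\log\big(c\,(1+z/\eta)\big)\le\eta\log c .
\]
On the other hand, $C\preceq Z$ and $F(C)-F(Z)=\eta\log(1+f(Z)/\eta)$, with $f(Z)>0$.
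Hence $\omega(\eps)=\Omega(\eps\log(1/\eps))$.

The three cases are exhaustive.
The loss~\eqref{eq:abstain} was handled in Theorem~\ref{thm:stable}, so two examples remain.

\emph{Binary outcomes.}
Identify $\Delta_\Y$ with $[0,1]$.
Split each row of $C\in B$ between the endpoints of its level set, preserving its mean.
This writes $C=\mathbb E[\delta_T\otimes P]$, where $T\in\Gamma(P)$ and $P$ takes values in the endpoints.
Write $C'=\mathbb E[\delta_{T'}\otimes P']$ likewise.
The piecewise linear interpolant of a concave function $\phi$ at the endpoints is an entropy, so $C\preceq C'$ implies $\mathbb E\phi(P)\le\mathbb E\phi(P')$ for all concave $\phi$.
By the Blackwell--Sherman--Stein theorem~\cite{Bla}, this condition yields a coupling with $\mathbb E[P\mid P']=P'$.
Take $T'$ conditionally independent of $P$ given $P'$.
Then $(C,C')=\mathbb E[(\delta_T\otimes P,\delta_{T'}\otimes P)]$ is a step, and we are in Case 1.

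\emph{The mode.}
By rigidity, $I$ consists of the calibrated tables with a given base rate $b$ and with accuracy in a given subinterval of $[\max_yb(y),1]$.
Let $\Y_0$ be the support of $b$, and let $\tau$ be a mode of $b$.
The calibrated tables for the mode on $\Y_0$ form a face $Q_0\supseteq I$ of $B$.
For small $\theta>0$, the table with entries $b(y)\big((1-\theta)\mathbf 1\{t=y\}+\theta/|\Y_0|\big)$, for $t,y\in\Y_0$, lies in $\relint Q_0$.
Mixing it with $\mathrm{diag}(b)$ or $\delta_\tau\otimes b$ gives every accuracy strictly between $b(\tau)$ and $1$, still within $\relint Q_0$.

If $I$ includes such an accuracy, then $Q=Q_0$, and Lemma~\ref{lem:finite} for the mode on $\Y_0$ shows that the pair is not blocked.
If the only accuracy is $1$, then $I$ is a point.
If the only accuracy is $b(\tau)$, then $\tau$ is optimal for every row of every $X\in I$, so there are steps in both directions between $X$ and $\delta_\tau\otimes b\in I$.
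Thus no pair is blocked.

With at least three classes, consider
\[
C=\tfrac13\big(\delta_1\otimes(\delta_1+\delta_2)+\delta_3\otimes\delta_3\big),\qquad
C'=\tfrac13\big(\delta_1\otimes\delta_1+\delta_3\otimes(\delta_2+\delta_3)\big).
\]
They have the same base rate and accuracy, so $C\preceq C'$.
Accuracy never increases along a step, so a walk between them could only exchange optimal treatments.
Suppose a table has rows $1$ and $2$ proportional to $\delta_1+\delta_2$, row $3$ proportional to $\delta_3$, and all other rows zero.
Every optimally treated agent in it has distribution $(\delta_1+\delta_2)/2$ or $\delta_3$, so exchanging optimal treatments preserves this form.
The table $C$ has this form and $C'$ does not.
Hence we are in Case 3.
\end{proof}

\section{(Non)equivalence of familiar fairness metrics}\label{sec:metrics}

\subsection{Demographic parity and equal error rates}

In the finite case with at least two groups, give every agent the same full-support distribution, at which two treatments $t\ne t'$ are optimal.
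Assigning $t$ to everyone satisfies demographic parity, and switching one whole group to $t'$ violates it.
In binary classification, the same two assignments satisfy and violate equality of false positive rates, and likewise of false negative rates.
So no regularizer that vanishes exactly when one of these criteria holds is neutral.
By Theorem~\ref{thm:ties}(1), it changes the property at every positive weight, whatever its functional form.
Conclusions of this kind in~\cite{Fin} thus survive the failure of the theorem from which they were derived.

\subsection{Accuracy parity}\label{sec:accuracy}

For two groups in the finite case, let $\Phi=|r_a-r_b|$.
Where the risks differ, $\nabla_g\Phi=\pm L$, and both signs occur in $\relint B$ for each group.
Corollary~\ref{cor:convex} gives the critical weight over all replicas:
\[
\lambda^*=\frac{\min(\pi_a,\pi_b)}{1+\min(\pi_a,\pi_b)} .
\]

With the binary 0-1 loss and one agent per group, this regularizer is a counterexample to~\cite[Theorem 1(2)]{Fin}.
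It is equivalent for $\lambda<1/3$.
If both outcomes are surely $1$, then $(0,0)$ minimizes the regularizer and $(1,0)$ does not, so $H\ne\Gh$ and the regularizer is not constant in $\bt$.
The side condition in~\cite{Fin} asks that corresponding level sets of $H$, $\Gh$ and $\Theta^\lambda$ intersect.
They all contain the point at which every distribution is uniform, both here and in the example after Proposition~\ref{prop:affine}.

\subsection{Calibration}

Take binary outcomes, the squared loss, and the groupwise calibration error $\sum_{g,t}w_{g,t}\,|t-c_{g,t}(1)|$.
If $\T=[0,1]$, optimal treatments have error zero, so $\lambda^*=1$.
Now restrict forecasts to the grid $\{0,1/k,\dots,1\}$ with $k\ge2$.
Give two agents of one group the probabilities $1/(2k)$ and $3/(2k)$, and everyone else probability $0$.
Forecasting $1/k$ for these two and $0$ for the rest is optimal and has error zero.
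Changing the second forecast to $2/k$ is also optimal and has positive error.
Hence $\lambda^*=0$ on every such grid, however fine.

\subsection{Regression}

\begin{corollary}
Let $\T=\Y=[0,1]$ with the squared loss.
For calibrated empirical tables, $C\preceq C'$ if and only if, in each group, $b_g=b'_g$ and $\sum_tw_{g,t}\phi(t)\le\sum_tw'_{g,t}\phi(t)$ for all continuous concave $\phi$.
Hence a continuous group regularizer that is equivalent on every replica at a common positive weight depends, on such tables, only on each group's two marginals.
\end{corollary}
\begin{proof}
Write $\bar p$ for the mean of $p$.
It suffices to show that the entropies are the functions $\phi(\bar p)+\int a\,dp$, with $\phi$ concave and $\phi,a$ continuous.
This is a form of Savage's representation~\cite{Sav}, and such functions are clearly entropies.

Conversely, restrict an entropy $G$ to the distributions on a finite set containing $0$ and $1$, and mollify it in the interior.
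The Hessian is negative semidefinite, and its quadratic form vanishes on mean-preserving directions, so it annihilates them.
The derivative in each such direction is therefore constant.
Passing to the limit, $G(p)-G(p')$ is a fixed linear function of $p-p'$ whenever $\bar p=\bar p'$.
Put $\phi(t)=G((1-t)\delta_0+t\delta_1)$.
Then $G(p)-\phi(\bar p)$ is affine in $p$, so it equals $\int(G(\delta_y)-\phi(y))\,dp(y)$.
By continuity this identity extends to all of $\Delta_\Y$.
The last claim follows from (P).
\end{proof}

\section{Discussion and Conclusion}

The property that a regularizer elicits on its own decides only whether it is safe at all weights.
Whether it is safe at some weight is decided, for Lipschitz regularizers and finite properties, by its behavior at ties.
For group metrics, safety forces the objective to rank calibrated predictors by their group risks, and approximate safety forces this approximately, at one of three rates.

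\paragraph{Limitations and considerations}
As in~\cite{Fin}, every assignment of treatments is available.
A regularizer that preserves the property can still change what a restricted model learns, and preservation is no evidence that the resulting decisions are fair.
Theorem~\ref{thm:group} concerns all replicas, and the example in Theorem~\ref{thm:stable} shows that it cannot hold exactly for one population.
Its continuity hypothesis excludes some ratio metrics with vanishing denominators, although Theorem~\ref{thm:ties}(1) still applies to them.
For properties that are not rigid, it does not say whether extra minimizers appear at the single weight $\lambda^*$.

\paragraph{Future work}
Stability rates for continuous properties remain open.
It would also be useful to recognize the three cases of Theorem~\ref{thm:tri} efficiently from the loss matrix, and to treat predictors that cannot observe group membership.

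\begin{thebibliography}{99}

\bibitem{Bla} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.

\bibitem{CV} S.~Cerreia-Vioglio. Maxmin expected utility on a subjective state space: Convex preferences under risk. Working paper, Columbia University, 2009.

\bibitem{CD} S.~Corbett-Davies, E.~Pierson, A.~Feller, S.~Goel, and A.~Huq. Algorithmic decision making and the cost of fairness. In \emph{KDD}, 2017.

\bibitem{DMO} J.~Dubra, F.~Maccheroni, and E.~A. Ok. Expected utility theory without the completeness axiom. \emph{Journal of Economic Theory}, 115(1):118--133, 2004.

\bibitem{Ehm} W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society B}, 78, 2016.

\bibitem{Fin} J.~Finocchiaro. Using property elicitation to understand the impacts of fairness regularizers. arXiv:2309.11343, 2023.

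\bibitem{FH} E.~Fraca and S.~Haddad. Complexity analysis of continuous Petri nets. \emph{Fundamenta Informaticae}, 137, 2015.

\bibitem{FT} M.~P. Friedlander and P.~Tseng. Exact regularization of convex programs. \emph{SIAM Journal on Optimization}, 18, 2007.

\bibitem{FK} R.~Frongillo and I.~Kash. General truthfulness characterizations via convex analysis. In \emph{Web and Internet Economics}, 2014.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.

\bibitem{GMM} P.~Ghirardato, F.~Maccheroni, and M.~Marinacci. Differentiating ambiguity and ambiguity attitude. \emph{Journal of Economic Theory}, 118, 2004.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.

\bibitem{KS} L.~Kaplow and S.~Shavell. Any non-welfarist method of policy assessment violates the Pareto principle. \emph{Journal of Political Economy}, 109, 2001.

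\bibitem{KZ} F.~Kr\"uger and J.~F. Ziegel. Generic conditions for forecast dominance. \emph{Journal of Business \& Economic Statistics}, 39, 2021.

\bibitem{Lu} Y.~Lu, Y.~Wu, J.~Hartline, and L.~Hu. Truthful calibration errors for multi-class prediction. arXiv:2510.06388, 2025.

\bibitem{Mac} M.~J. Machina. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50, 1982.

\bibitem{MM} O.~L. Mangasarian and R.~R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM Journal on Control and Optimization}, 17, 1979.

\bibitem{MW} A.~K. Menon and R.~C. Williamson. The cost of fairness in binary classification. In \emph{Conference on Fairness, Accountability and Transparency}, 2018.

\bibitem{NR} G.~Noarov and A.~Roth. The statistical scope of multicalibration. In \emph{ICML}, 2023.

\bibitem{PS} M.~P\k{e}ski and C.~Stewart. Nondistortionary belief elicitation. arXiv:2506.12167, 2025.

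\bibitem{Sav} L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66, 1971.

\bibitem{She} G.~C. Shephard. Decomposable convex polyhedra. \emph{Mathematika}, 10, 1963.

\bibitem{Song} C.~Song, Y.~Yang, X.~Chang, X.~Lu, and Y.~Liu. Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613, 2026.

\bibitem{WM} R.~Williamson and A.~Menon. Fairness risk measures. In \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Hardness at a prescribed weight}\label{app:hard}

\begin{proposition}
For the binary 0-1 loss, deciding equivalence at $\lambda=1/2$ is coNP-hard, even when the regularizer is given as a cubic polynomial in the individual expected losses, and is therefore neutral.
\end{proposition}
\begin{proof}
Deciding whether a graph on $\{1,\dots,N\}$ with edge set $E$ has a cut of size at least $k$ is NP-complete~\cite{GJS}.
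Let $\kappa(x)=\sum_{ij\in E}(x_i+x_j-2x_ix_j)$.
It is affine in each variable, so its maximum on $[0,1]^N$ is the largest cut size.
Take agents $0,\dots,N$, so that $m=N+1$.
Put $\ell_i=L(t_i;p_i)$ and $\ell=(\ell_1,\dots,\ell_N)$, and define
\[
\R=\frac1m\Big(\ell_0\big(k-1-\kappa(2\ell)\big)+6N\sum_{i=1}^N\ell_i\Big).
\]
Then
\[
2m\,L^{\R,1/2}=\ell_0\big(k-\kappa(2\ell)\big)+(6N+1)\sum_{i=1}^N\ell_i .
\]
On $[0,1]^N$, the partial derivatives of $\ell\mapsto\kappa(2\ell)$ have absolute value at most $6N$.
So the objective is strictly increasing in each of $\ell_1,\dots,\ell_N$, and every minimizer treats these agents optimally.
As their distributions vary, $2\ell$ then ranges over exactly $[0,1]^N$.
Equivalence therefore holds if and only if $k-\kappa>0$ on this cube, that is, if and only if the graph has no cut of size at least $k$.
\end{proof}

\end{document}
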